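\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}

\title{RoPE Confuses Near and Far Positions in Long Contexts:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Du et al.\ that attention with Rotary Positional Embeddings (RoPE) loses its locality bias in long contexts: a far position outscores a near one about half of the time. The original argument replaces the attention score by a normal variable, and supports this step with covariance estimates, the arithmetic of the RoPE base, and a heuristic assumption of independence. We replace these by one summation-by-parts inequality. It proves the normal approximation for the actual score, with the error $O(L^{-1/2})$ asserted in the original paper, where $L$ is the number of high frequencies. A counterexample shows that this error is optimal and that the theorem is false if it is omitted. For a head of fixed size, a symmetry argument gives the exact limit $1/2$ at all context lengths away from the rotary wavelengths. Token inversion follows from the same two arguments.
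\end{abstract}

\section{Introduction}

RoPE \citep{su2021} tells a Transformer where its tokens are by rotating queries and keys, and it was designed to favor nearby tokens. \citet{du2026} argue that this preference disappears in long contexts. Draw one distance from each half of a context of length $M$, and say that a \emph{position inversion} occurs if the larger distance receives the higher score. Their main theorem (Theorem~1, stated formally as Theorem~5) gives the inversion probability the lower bound
\begin{equation}\label{eq:z}
\Phi(-z),\qquad z=\log 2\,\sqrt{\frac{h}{\log B\,(\log M-\frac12\log 2)}}.
\end{equation}
Here $B$ is the RoPE base, $h$ is the number of frequencies, and $\Phi$ is the standard normal distribution function. The bound increases with $M$ and $B$, and tends to $1/2$ as $\log M\log B\to\infty$.

The formal theorem concerns normal variables that stand in for the scores, so nearly all the work lies in justifying that substitution. The original argument estimates moments and covariances, examines rational relations among the frequencies, and treats perfect-power bases separately. It then takes the rotation angles to be independent, a step it describes as heuristic, and applies the Lindeberg and Berry--Esseen theorems. \citet{wu2026} make the moment estimates rigorous, but their chance-level theorem for token reversal assumes the Gaussian shape. \emph{Is there a short route to the actual inversion probability?}

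There is, and it uses only the gap between consecutive frequencies.
\begin{itemize}
\item First, we prove the normal approximation by adding the frequencies one at a time, from slow to fast (\S\ref{sec:insight}). The proof involves no covariances, no arithmetic of $B$, and no central limit theorem. The one result it quotes is the textbook smoothing inequality for characteristic functions.
\item Second, we compare both halves of the context with the \emph{same} continuous law. Symmetry then gives the value $1/2$ (\S\ref{sec:pos}).
\end{itemize}

One qualification is necessary. We prove \eqref{eq:z} exactly for the normal model in which it was stated. For the actual scores we prove it with the approximation error asserted in Appendix~B of \citet{du2026}. Without that error term, both the bound and the unrestricted limit $1/2$ are false for the actual scores (Proposition~\ref{prop:sharp}).

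\section{Unpacking the RoPE Product}

\subsection{Background}

For a fixed query and key at integer distance $m$, the unnormalized attention score, or \textbf{RoPE product}, is
\[
S(m)=\sum_{n=0}^{h-1}X_n(m),\qquad X_n(m)=a_n\cos(m\theta^n+\phi_n),\qquad \theta=B^{-1/h}\in(0,1).
\]
The query and key determine the amplitudes $a_n\ge0$ and the phases $\phi_n$. We put $a=\max_n a_n$ and assume $a>0$. The phases are arbitrary.

Let $M\ge2$ be an integer. The frequency $\theta^n$ is \textbf{high} if $M\theta^n>1$ and \textbf{low} otherwise. With $\lambda(M)=h\log_BM$, the number of high frequencies is $L=\min(h,\lceil\lambda(M)\rceil)$. Following \citet{du2026}, set
\[
\mu=\sum_{n\ge L}a_n\cos\phi_n,\qquad \sigma^2=\frac12\sum_{n<L}a_n^2 .
\]
Their proofs assume that no amplitude dominates, so that $\sigma^2$ is comparable to $a^2L$. We call the amplitudes \textbf{$\kappa$-regular}, for $0<\kappa\le1$, if $\sigma^2\ge\kappa^2a^2L/2$. Equal amplitudes are $1$-regular.

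\paragraph{Conventions}
Unless stated otherwise, the constants $c$, $C$ and those in $O(\cdot)$ and $\lesssim$ depend only on a number $\theta_*$ with $\theta\le\theta_*<1$, that is, on an upper bound for $h/\log B$. One may always take $\theta_*=\theta$, and the constants remain valid as $M$ and $B$ increase. Distances are drawn uniformly from the integers in the stated range.

\subsection{Key Insight: Add One Frequency at a Time}\label{sec:insight}

\begin{lem}\label{lem:normal}
Suppose $\sigma>0$, and draw $m$ from any set of at least $M/3$ consecutive integers in $[0,M)$. Then
\[
\sup_x\Big|\Pr(S(m)\le x)-\Phi\Big(\frac{x-\mu}{\sigma}\Big)\Big|\ \le\ \frac{CLa^3}{\sigma^3}.
\]
For $\kappa$-regular amplitudes the right side is $O(\kappa^{-3}L^{-1/2})$.
\end{lem}

To second order in $t$, the factor $e^{itX_n}$ is the Gaussian factor $e^{-t^2a_n^2/4}$ plus two sinusoids. Summation by parts shows that these sinusoids are almost orthogonal to the product of all the slower factors. Each high frequency therefore multiplies the characteristic function by its Gaussian factor, up to a small error. Appendix~\ref{app:normal} gives the proof.

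\paragraph{Organization of the rest of the paper}
In \S\ref{sec:pos} and \S\ref{sec:tok} we describe the consequences informally, beginning with the main theorem. Appendix~\ref{app:modes} contains the formal statements and proofs.

\section{RoPE Confuses Positions in Long Contexts}\label{sec:pos}

\subsection{Failure Mode 1: Position Inversion}

\begin{thm}\label{thm:main}
For regular amplitudes, the probability of position inversion is $1/2+O(L^{-1/2})$. In particular it obeys the lower bound \eqref{eq:z} up to this error. For fixed $h$ and $B\to\infty$ it tends to $1/2$, provided that $M$ stays far from every wavelength on a logarithmic scale.
\end{thm}

See \S\ref{app:posinv} for the formal statement and proof. By Lemma~\ref{lem:normal}, the near score and the far score are close to independent copies of one continuous variable, and each copy is equally likely to be the larger.

The proviso cannot be removed. A component that makes half a turn across the context decreases throughout, and so favors the near half. Against noise of size $\sqrt L$, it retains an advantage of order $L^{-1/2}$, however large $M$ and $B$ are.

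\subsection{Failure Mode 2: Position Aliasing}

Two distances \emph{alias} if their scores agree within the numerical resolution. The pigeonhole principle shows that all but a bounded number of distances have an aliasing partner, and that all of them do once $M$ is large enough (\S\ref{app:posalias}).

\section{RoPE Confuses Tokens in Long Contexts}\label{sec:tok}

The score is linear in the key. The difference $D=S_1-S_2$ between the scores of two keys is therefore a RoPE product, and Lemma~\ref{lem:normal} applies to it.

\subsection{Failure Mode 3: Token Inversion}

A \emph{token inversion} occurs at $m$ if $D(0)>0>D(m)$.

\begin{thm}
If $D$ has regular amplitudes, the probability of token inversion has a lower bound that rises with $M$ and falls with $B$. For fixed $h$ and $M=\Theta(B)\to\infty$, the probability tends to $1/2$, whatever the amplitudes.
\end{thm}

This recovers Theorem~3 of \citet{du2026}. See \S\ref{app:token} for the formal statement and proof.

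\subsection{Failure Mode 4: Token Aliasing}

Two keys \emph{alias} at $m$ if $|D(m)|$ is below the resolution. Lemma~\ref{lem:normal} gives the normal estimate for this event, up to its additive error (\S\ref{app:token}).

\section{Conclusion and Discussion}

Both inversion theorems come from the gap between consecutive frequencies, and rational relations among the frequencies play no part. Indeed, the proof of Lemma~\ref{lem:normal} applies to any positive frequencies with $\omega_0\le1$ and $\omega_{n+1}\le\theta_*\omega_n$, where $L$ counts those with $M\omega_n>1$. It thus covers every RoPE scaling that divides the frequencies by factors $1\le s_0\le s_1\le\cdots$.

\section*{Limitations}

\paragraph{Constants}
We do not compute $C$, and we make no numerical claim about a particular model. The dependence on $\theta_*$ cannot be dropped. If $M=2$, $a_n=1$ and $\phi_n=0$, no position inversion occurs, although $L\to\infty$ when $h\to\infty$ with $B$ fixed.

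\paragraph{Dependence on the base}
The growth of \eqref{eq:z} to $1/2$ as $B$ increases is a property of the normal model. By Proposition~\ref{prop:sharp} with $r=1$, a lower bound for the actual probability that increases with both $M$ and $B$, at fixed $h\ge2$, can never exceed $1/2-1/54$.

\paragraph{Aliasing}
The aliasing results are by-products, and they do not reproduce every claim of the original paper. We do not prove its particular exponential bound or the monotonicity of aliasing counts in $B$. At practical head sizes, our error term for token aliasing can exceed the main term.

\begin{thebibliography}{99}
\bibitem[Aistleitner et~al.(2025)]{afp2025}
C.~Aistleitner, L.~Fr\"uhwirth, and J.~Prochno. A sharp threshold for arithmetic effects on the tail probabilities of lacunary sums. arXiv:2511.15595, 2025.

\bibitem[Du et~al.(2026)]{du2026}
Y.~Du, P.~Harris, M.~Tian, E.~A. Huerta, S.~Ronanki, S.~Rongali, A.~Galstyan, and H.~Peng. RoPE distinguishes neither positions nor tokens in long contexts, provably. arXiv:2605.15514, 2026.

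\bibitem[Gaposhkin(1968)]{gaposhkin1968}
V.~F. Gaposhkin. On the speed of convergence to the Gaussian law of weighted sums of gap series. \emph{Theory Probab. Appl.}, 13(3):421--437, 1968.

\bibitem[Lindeberg(1922)]{lindeberg1922}
J.~W. Lindeberg. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. \emph{Math. Z.}, 15:211--225, 1922.

\bibitem[Petrov(1975)]{petrov1975}
V.~V. Petrov. \emph{Sums of Independent Random Variables}. Springer, 1975.

\bibitem[Salem and Zygmund(1947)]{salem1947}
R.~Salem and A.~Zygmund. On lacunary trigonometric series. \emph{Proc. Natl. Acad. Sci. USA}, 33:333--338, 1947.

\bibitem[Su et~al.(2021)]{su2021}
J.~Su, Y.~Lu, S.~Pan, A.~Murtadha, B.~Wen, and Y.~Liu. RoFormer: Enhanced Transformer with rotary position embedding. arXiv:2104.09864, 2021.

\bibitem[Weyl(1916)]{weyl1916}
H.~Weyl. \"Uber die Gleichverteilung von Zahlen mod.\ Eins. \emph{Math. Ann.}, 77:313--352, 1916.

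\bibitem[Wu et~al.(2026)]{wu2026}
Y.~Wu, Y.~Du, and H.~Peng. RoPE at the end of its rope? Theory, diagnosis, and mitigation of long-context failures. arXiv:2609.39929, 2026.

\bibitem[Zilberman and Rosset(2026)]{zilberman2026}
O.~Zilberman and S.~Rosset. On the long-range decay of RoPE inner products. arXiv:2612.34444, 2026.
\end{thebibliography}

\appendix

\section{The RoPE Product Is Nearly Normal}\label{app:normal}

We prove Lemma~\ref{lem:normal}. Rescale so that $a=1$, and let $0<t\le t_0$, where $t_0\le1$ is a sufficiently small constant. For $g:\mathbb Z\to\mathbb C$, write
\[
\widehat g(\xi)=\E\big[e^{i\xi m}g(m)\big],\qquad \|g\|=\max_\xi|\widehat g(\xi)| .
\]
The function $\widehat g$ has period $2\pi$. Multiplying $g$ by $\cos(\omega m+\phi)$ turns $\widehat g(\xi)$ into $\frac12\sum_\pm e^{\pm i\phi}\,\widehat g(\xi\pm\omega)$. Hence, if $Y$ is a sum of sinusoids whose amplitudes add up to $A$, then $\|Y^jg\|\le A^j\|g\|$. This bounds all the Taylor remainders below.

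For $0\le n\le L$, put
\[
g_n=\exp\Big(it\sum_{p\ge n}X_p-it\mu\Big),\qquad u_n=\|g_n\|\le 1.
\]
We want to estimate $\widehat g_0(0)=\E e^{it(S-\mu)}$. The sum of the low-frequency terms differs from $\mu$ by at most $\sum_{p\ge L}M\theta^p\lesssim1$, so $\widehat g_L(0)=1+O(t)$.

\paragraph{Summation by parts}
Fix $n<L$, and abbreviate
\[
g=g_{n+1},\qquad u=u_{n+1},\qquad \omega=\theta^n,\qquad b_n=\frac1{M\omega},\qquad \delta=\frac{1-\theta_*}2 .
\]
Call $\xi\in[-\pi,\pi]$ \emph{small} if $|\xi|<\delta\omega$, and \emph{large} otherwise.

We have $g(m+1)=e^{itY(m)}g(m)$, where $Y(m)=\sum_{p>n}(X_p(m+1)-X_p(m))$. This is a sum of sinusoids with frequencies at most $\theta\omega$ and total amplitude at most $\sum_{p>n}\theta^p\lesssim\omega$. Since $|g|=1$, replacing $m$ by $m+1$ changes the average $\widehat g(\xi)$ by at most $6/M$. Thus
\[
\widehat g(\xi)=e^{i\xi}\,\widehat{e^{itY}g}(\xi)+O(1/M)
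=e^{i\xi}\big(\widehat g(\xi)+it\,\widehat{Yg}(\xi)\big)+O(t^2\omega^2u+1/M).
\]
For large $\xi$ we have $|1-e^{i\xi}|\gtrsim\omega$, and solving for $\widehat g(\xi)$ gives
\begin{equation}\label{eq:key}
|\widehat g(\xi)|\ \lesssim\ t\max_{|\eta|\le\theta\omega}|\widehat g(\xi+\eta)|+t^2u+b_n\ \lesssim\ tu+b_n .
\end{equation}

\paragraph{Adding one frequency}
Let $\xi$ be small. The points $\xi\pm2\omega$, and the points $\xi\pm\omega+\eta$ with $|\eta|\le\theta\omega$, are all large: their moduli lie between $(1-\theta-\delta)\omega\ge\delta\omega$ and $5/2<\pi$. Apply the second bound of \eqref{eq:key} at these points, and then the first bound at $\xi\pm\omega$. This yields
\[
|\widehat g(\xi\pm2\omega)|\lesssim tu+b_n,\qquad |\widehat g(\xi\pm\omega)|\lesssim t^2u+b_n .
\]
Now $g_n=e^{itX_n}g$, and the quadratic Taylor polynomial of $e^{itX_n}$ is
\[
\Big(1-\frac{t^2a_n^2}4\Big)+ita_n\cos(\omega m+\phi_n)-\frac{t^2a_n^2}{4}\cos(2\omega m+2\phi_n).
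\]
With $\gamma_n=e^{-t^2a_n^2/4}\ge1/2$, it follows that
\begin{equation}\label{eq:step}
\widehat g_n(\xi)=\gamma_n\,\widehat g_{n+1}(\xi)+O(t^3u_{n+1}+tb_n)\qquad\text{for small }\xi .
\end{equation}
For large $\xi$, \eqref{eq:key} gives $|\widehat g_n(\xi)|\le|\widehat g(\xi)|+O(tu)\le u/2+O(b_n)$, by the choice of $t_0$. The two cases together give
\begin{equation}\label{eq:norm}
u_n\le\gamma_n(1+Ct^3)\,u_{n+1}+Cb_n .
\end{equation}

\paragraph{Adding all frequencies}
Let $\Gamma_n=\gamma_n\cdots\gamma_{L-1}$, so that $\Gamma_L=1$ and $\Gamma_0=e^{-\sigma^2t^2/2}$. Since $M\theta^{L-1}>1$,
\[
\sum_{n<L}\frac{b_n}{\Gamma_n}\le\sum_{n<L}\theta^{L-1-n}e^{(L-n)t^2/4}\lesssim1,
\]
provided that $\theta_*e^{t_0^2/4}<1$. Dividing \eqref{eq:norm} by $\Gamma_n$ and iterating from $u_L\le1$ shows that $u_n/\Gamma_n\lesssim e^{CLt^3}$ for every $n$. Now divide \eqref{eq:step} at $\xi=0$ by $\Gamma_n$, and sum over $n<L$. The sum telescopes, and $\widehat g_L(0)=1+O(t)$ gives
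\begin{equation}\label{eq:cf}
e^{\sigma^2t^2/2}\,\E e^{it(S-\mu)}=1+O\big(t+Lt^3e^{CLt^3}\big).
\end{equation}

\paragraph{Error estimation}
Esseen's smoothing inequality \citep[Chapter~V]{petrov1975} states that, for every real random variable $X$ and all $\sigma,T>0$,
\[
\sup_x|\Pr(X\le x)-\Phi(x/\sigma)|\lesssim\int_0^T\big|\E e^{itX}-e^{-\sigma^2t^2/2}\big|\,\frac{dt}t+\frac1{\sigma T},
\]
with an absolute constant. Take $X=S-\mu$ and $T=c\sigma^2/L$. Since $\sigma^2\le L/2$, a small $c$ ensures that $T\le t_0$ and that $CLt^3\le\sigma^2t^2/4$ on $[0,T]$. By \eqref{eq:cf}, the right side is at most a constant times
\[
\int_0^\infty(1+Lt^2)\,e^{-\sigma^2t^2/4}\,dt+\frac L{\sigma^3}\ \lesssim\ \frac1\sigma+\frac L{\sigma^3}\ \lesssim\ \frac L{\sigma^3}.
\]
This proves Lemma~\ref{lem:normal}.\qed

\section{The Failure Modes}\label{app:modes}

\subsection{Position Inversion}\label{app:posinv}

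\begin{definition}
Draw $m_1$ from $[0,M/2)$ and $m_2$ from $[M/2,M)$, independently. The probability of \textbf{position inversion} is $P=\Pr(S(m_1)<S(m_2))$.

The \textbf{normal model} of \citet{du2026} treats the frequency cutoff as a real number $x\in[0,h]$. Accordingly, put $\mu_x=\int_x^ha_{\lfloor s\rfloor}\cos\phi_{\lfloor s\rfloor}\,ds$ and $\sigma_x^2=\frac12\int_0^xa_{\lfloor s\rfloor}^2\,ds$. The model replaces $S(m_1)$ and $S(m_2)$ by independent $N(\mu_x,\sigma_x^2)$ variables with cutoffs $\min(h,\lambda(M/2))$ and $\min(h,\lambda(M))$, respectively. We write $\widetilde P$ for its inversion probability.
\end{definition}

\begin{thm}[Formal version of Theorem~\ref{thm:main}]\label{thm:formal}
Let $z$ be as in \eqref{eq:z}.
\begin{enumerate}
\item[(a)] For $\kappa$-regular amplitudes, $|P-\frac12|\le C\kappa^{-3}L^{-1/2}$. In particular, $P\ge\Phi(-z)-C\kappa^{-3}L^{-1/2}$.
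\item[(b)] If $\sigma_x^2\ge\kappa^2a^2x/2$ at both cutoffs, then $\Phi(-z/\kappa)\le\widetilde P\le\Phi(z/\kappa)$. For fixed $h$ and $\kappa$, the lower bound increases with $M$ and $B$, and $\widetilde P\to\frac12$ as $\log M\log B\to\infty$.
\item[(c)] Fix $h$ and $\kappa$. Along any sequence of $\kappa$-regular RoPE products with $B\to\infty$ and $\min_{0\le n<h}|\log(M\theta^n)|\to\infty$, we have $P\to\frac12$.
\end{enumerate}
\end{thm}

Part (b) with $\kappa=1$ is the inequality of Theorem~5 in \citet{du2026}. Parts (a) and (c) concern the actual scores and do not depend on (b).

\begin{proof}[Proof of (a)]
Each half contains at least $M/3$ integers. Let $G_1,G_2$ be $N(\mu,\sigma^2)$ variables, independent of each other and of $m_1,m_2$. Condition on $S(m_2)$ and replace $S(m_1)$ by $G_1$. Then condition on $G_1$ and replace $S(m_2)$ by $G_2$. By Lemma~\ref{lem:normal}, each replacement changes the probability by $O(\kappa^{-3}L^{-1/2})$. Finally, $\Pr(G_1<G_2)=\frac12>\Phi(-z)$.
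\end{proof}

\begin{proof}[Proof of (b)]
Let $x=\lambda(M/2)$ and $y=\min(h,\lambda(M))$. If $x\ge h$, the two normals have the same law. Otherwise the mean of their difference, divided by its standard deviation, has modulus at most $\kappa^{-1}(y-x)/\sqrt{(x+y)/2}$. This expression increases with $y$ and equals $z/\kappa$ at $y=\lambda(M)$. The remaining claims can be read from \eqref{eq:z}.
\end{proof}

\paragraph{Heads of fixed size}
Under the standing assumption $M=O(B)$ of \citet{du2026}, the limit $\log M\log B\to\infty$ forces $B\to\infty$. The other condition in (c) holds if we delete, from the range of $\log M$, the $h$ intervals of radius $\log\log B$ around the points $\log\theta^{-n}$. They make up a vanishing fraction of $[0,\log B]$. In this regime a geometric sum can take the place of Lemma~\ref{lem:normal}.

\begin{lem}\label{lem:angles}
Fix $r\ge1$ and $0\le\alpha<\beta\le1$, and draw $m$ from $[\alpha M,\beta M)$. If $\theta\to0$ and $M\theta^{r-1}\to\infty$, then $(m\theta^n\bmod2\pi)_{n<r}$ converges in law to independent uniform angles $(U_n)_{n<r}$.
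\end{lem}

\begin{proof}
Fix a nonzero $\ell\in\mathbb Z^r$, with first nonzero entry $\ell_j$. Then $\xi=\sum_n\ell_n\theta^n=(1+o(1))\ell_j\theta^j$. Hence $|e^{i\xi}-1|/\theta^j$ has a positive limit; for $j=0$ this uses $\ell_0\notin2\pi\mathbb Z$. Summing the geometric series gives $\E e^{i\xi m}=O_{\ell,\alpha,\beta}(1/(M\theta^j))\to0$. The lemma follows because trigonometric polynomials are dense among the continuous functions on the torus.
\end{proof}

\begin{proof}[Proof of (c)]
Rescale so that $a=1$. By compactness, it suffices to treat subsequences on which $L$ is constant and the amplitudes and phases converge. Then $M\theta^n\to\infty$ for $n<L$, and $M\theta^n\to0$ for $n\ge L$. By Lemma~\ref{lem:angles}, $S(m_1)$ and $S(m_2)$ converge in law to independent copies of $\mu+\sum_{n<L}a_n\cos U_n$, formed with the limiting coefficients. By regularity one of these amplitudes is nonzero, so this variable has no atoms. Symmetry gives $P\to\frac12$.
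\end{proof}

\paragraph{The error term is necessary}
The following example is not used in the proof. It shows that the order of the error in (a) is optimal, and that the condition on $M$ in (c) cannot be dropped.

\begin{prop}\label{prop:sharp}
Fix integers $1\le r<h$, and take $a_n=1$, $\phi_n=0$ and $B=(M/\pi)^{h/r}$. As $M\to\infty$, we have $\Phi(-z)\to\frac12$, and eventually $M\le B$ and $L=r+1$. However,
\[
\lim_{M\to\infty} P\le\frac12-\frac1{54\sqrt r}.
\]
\end{prop}

\begin{proof}
Here $M\theta^r=\pi$ and $\theta\to0$, which gives the first claims. Also
\[
S(m)=\sum_{n<r}\cos(m\theta^n)+\cos(\pi m/M)+(h-r-1)+o(1).
\]
Lemma~\ref{lem:angles} holds on every subinterval, so the first $r$ angles are asymptotically independent of $m/M$. Hence $S(m_2)-S(m_1)$ converges in law to $Z-W$, with $Z=H_2-H_1$ and $W=\cos V_1-\cos V_2$. Here $H_1,H_2$ are copies of $\sum_{n<r}\cos U_n$, the variables $V_1,V_2$ are uniform on $[0,\pi/2]$ and $[\pi/2,\pi]$, and all four are independent. We have $W\ge0$ and $\Pr(W\ge1)\ge\Pr(V_1\le\pi/3)\Pr(V_2\ge2\pi/3)=4/9$.

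By Chebyshev's inequality, $H_1$ lies in $[-\sqrt r,\sqrt r]$ with probability at least $1/2$. Cover this range by at most $3\sqrt r$ disjoint half-open unit intervals. By Cauchy--Schwarz, $H_1$ and $H_2$ fall in the same one with probability at least $1/(12\sqrt r)$. Since $Z$ is symmetric and has no atoms,
\[
\lim P=\frac12-\Pr(0<Z\le W)\le\frac12-\frac1{24\sqrt r}\cdot\frac49=\frac12-\frac1{54\sqrt r}.\qedhere
\]
\end{proof}

\subsection{Position Aliasing}\label{app:posalias}

\begin{definition}
At resolution $\varepsilon>0$, distinct $m,m'\in[0,M)$ are \textbf{aliasing partners} if $|S(m)-S(m')|<\varepsilon$.
\end{definition}

\begin{prop}
Let $A=\sum_na_n$ and $K=\lfloor2\pi A/\varepsilon\rfloor+1$. At most $K$ distances have no partner. If $M\ge2K^h$, every distance has one.
\end{prop}

\begin{proof}
Cut $[-A,A]$ into $K$ intervals shorter than $\varepsilon$. Each contains the score of at most one distance without a partner. Next, cut the circle into $K$ equal arcs. Two of the distances $0,\dots,K^h$ have all $h$ angles in the same arcs. Their difference $s\le K^h$ satisfies $|S(m\pm s)-S(m)|\le2\pi A/K<\varepsilon$ for all $m$. If $M\ge 2s$ and $m\in[0,M)$, then one of $m\pm s$ lies in $[0,M)$.
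\end{proof}

For a format with $f$ fraction bits and $\varepsilon\ge2^{-f}A$, we have $K\le2^{f+3}$.

\subsection{Token Inversion and Token Aliasing}\label{app:token}

\begin{definition}
Let $D=S_1-S_2$ with $D(0)>0$, and draw $m$ from $[0,M)$. The probabilities of \textbf{token inversion} and \textbf{token aliasing} are $Q=\Pr(D(m)<0)$ and $R=\Pr(|D(m)|<\varepsilon)$. In this subsection, $a_n$, $a$, $\mu$ and $\sigma$ refer to $D$.
\end{definition}

\begin{thm}
If $D$ is $\kappa$-regular, then, with additive errors $O(\kappa^{-3}L^{-1/2})$, the probability $Q$ equals $\Phi(-\mu/\sigma)$ and $R$ equals $\Phi(\frac{\varepsilon-\mu}\sigma)-\Phi(\frac{-\varepsilon-\mu}\sigma)$. In particular,
\[
Q\ge\Phi\Big(-\frac{\sqrt2\,(h-L)}{\kappa\sqrt L}\Big)-\frac{C}{\kappa^3\sqrt L}.
\]
For fixed $h$, $\kappa$ and $\theta_*$, this bound is nondecreasing in $M$ and nonincreasing in $B$. For fixed $h$ and $M=\Theta(B)\to\infty$, we have $Q\to\frac12$ without any regularity assumption.
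\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:normal} to $D$, and use $|\mu|\le(h-L)a$. The resulting bound increases with $L$, which is nondecreasing in $M$ and nonincreasing in $B$. For the last claim, rescale so that $a=1$, and pass to a subsequence on which the coefficients converge. Since $M\theta^{h-1}=M/(B\theta)\to\infty$, Lemma~\ref{lem:angles} shows that $D(m)$ converges in law to $\sum_{n<h}a_n\cos U_n$. This variable is symmetric and has no atoms.
\end{proof}

When $M\ge B$, we have $L=h$ and $\mu=0$. For fixed $\kappa$ and $\varepsilon=\Theta(2^{-f}ha)$, the main term of $R$ is then $\Theta(\min(1,2^{-f}\sqrt h))$, in agreement with Theorem~4 of \citet{du2026}.

\section{Related Works}

\paragraph{The RoPE product as a random variable}
The four failure modes, the normal model, and its proposed error of order $L^{-1/2}$ are due to \citet{du2026}. They list the frequencies near the cutoff among their limitations, and Proposition~\ref{prop:sharp} measures the effect of one such frequency. \citet{wu2026} bound the mean and variance on finite windows for arbitrary amplitudes, and point out the connection with lacunary series. Their Theorem~3 puts token reversal near $1/2$ under a Gaussian-shape hypothesis. For regular amplitudes, Lemma~\ref{lem:normal} proves an approximation of this kind. \citet{zilberman2026} fix the base and let the window grow, and identify the limiting law through a rational basis for the frequencies. They also discuss large dimensions by way of lacunary series.

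\paragraph{Lacunary series}
The asymptotic normality of trigonometric sums with geometric gaps is classical. \citet{salem1947} proved it for a continuous argument, and \citet{gaposhkin1968} obtained rates. Another standard approach groups the terms into blocks and approximates them by a martingale; see \citet{afp2025} and the references there. We use none of these results, but we borrow from that literature the principle that a fast oscillation averages out against a slow factor. Exchanging one summand at a time for a Gaussian goes back to \citet{lindeberg1922}. Lemma~\ref{lem:angles} is the argument of \citet{weyl1916}, and the shift in \S\ref{app:posalias} comes from Dirichlet's box argument. Our contribution is the short recursion \eqref{eq:key}--\eqref{eq:norm}, which works directly on a finite window of integers, and the resulting sharp form of the inversion theorem.

\end{document}
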